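# Value continuity forces model continuity in reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization in reinforcement learning relies on a metric under which value functions are continuous. Continuity of rewards and transitions guarantees this. It is usually regarded as a much stronger requirement, and the bisimulation metric that encodes it as needlessly fine. We prove that it is necessary as soon as value continuity has to survive small changes. In any discounted Markov decision process with finitely many actions, if the optimal Q-function stays continuous under small continuous reward bonuses, then rewards and transitions are continuous. If the choice of action matters at every state, the same conclusion holds with one fixed reward whenever continuous policies have continuous Q-functions. On compact spaces, state values alone suffice, and we also give an exact characterization that allows states where the action does not matter. The bisimulation topology is therefore the coarsest one with these properties. We prove a Lipschitz version that is independent of the state space, with an exponent whose dependence on the Lipschitz constant is optimal. Finally, when actions matter, we show that the all-policy metric of Le Lan, Bellemare and Castro induces the total variation topology.

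## 1 Introduction

An agent that generalizes with a metric uses it twice. It assigns similar values to nearby states, and it acts similarly in them. These two uses must be compatible: the policies that the metric lets the agent express should have values that the metric lets it represent.

As an illustration, take four states $s,t,x,y$ and two actions. Both actions lead from $s$ to $x$ and from $t$ to $y$, and $x,y$ are absorbing. The first action pays $1$ everywhere. The second pays $1/2$ at $y$ and $0$ elsewhere. A metric built from $Q^*$ merges $s,t,x$ and isolates $y$. The agent may then try the second action at $y$ with a small probability. This lowers the value of $t$ but not that of $s$, so the metric cannot represent the value of its own policy. A small exploration bonus at $y$ also separates $s$ from $t$.

Bisimulation metrics (Ferns et al., 2004, 2005) avoid this failure by making the whole model continuous. Le Lan et al. (2021) organized such metrics into a taxonomy. They showed that continuity passes from the model to $Q^\pi,V^\pi,Q^*$ and $V^*$, and gave counterexamples to the reverse implications. Finding bisimulation too conservative, they proposed value-based alternatives. Continuity of values is likewise adopted as the weaker assumption in the analysis of algorithms (Sinclair et al., 2019; Cao and Krishnamurthy, 2020).

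Le Lan et al. also suggested, informally, that a metric can only support generalization by behaving like a behavioural one. In this paper we turn that suggestion into a theorem. We consider all metrics at once and ask how coarse a metric can be while remaining compatible with the agent that uses it.

## 2 Overview

Our first contribution is a converse to the continuity relationships of Le Lan et al. (2021). The model is continuous if $Q^*$ remains continuous under small bonuses or, when actions matter, if values remain continuous under small changes of policy (Theorem 1). Theorem 2 removes the assumption on actions, and Theorem 3 treats Lipschitz continuity.

The closest result is due to Weisz et al. (2023). They show that a finite-horizon problem in which *all* policies have Q-functions linear in finitely many features becomes a linear MDP after skipping the states where actions have nearly equal values. We borrow their randomized skipping, and their idea of encoding a test function in a change of policy. Their hypothesis includes policies that the representation cannot express. Its metric analogue turns out to exclude essentially all deterministic dynamics on connected spaces when actions matter (Theorem 6). We constrain only the policies that the metric itself expresses, and our bounds involve no dimension. In our discounted setting, a test function is also felt at all future times at once, and much of the work lies in isolating one transition.

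For state aggregation, Chen and Jiang (2019) derive bisimulation from Bellman completeness, and Lehnert and Littman (2020) derive it from the predictability of rewards and successor features. Both assume that the representation predicts a full family of test functions. Our results on policies deduce this from the values of one reward. Letcher et al. (2026) recover a transition kernel from Q-values for many goals. That is a question of identification, whereas ours is whether regularity of values is inherited by the kernel.

Our second contribution is to place optimal elements in the taxonomy. The bisimulation topology is the coarsest with the properties above (Theorem 4). A metric with the Lipschitz property dominates a power of the bisimulation metric, and we determine the order of the exponent in the Lipschitz constant (Theorem 5). We also identify the topology of the all-policy metric (Theorem 6).

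## 3 Background

We consider a Markov decision process (MDP) with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $P^a_s$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Rewards $R_a(s)$ are measurable and scaled to $[0,1-\gamma]$, so values lie in $[0,1]$.

Let $\mathcal B$ be the space of bounded measurable functions, with supremum norm $\|\cdot\|$, and let $P_af(s)=\int f\,dP^a_s$. Policies are measurable maps $\pi:\mathcal S\to\Delta(\mathcal A)$. We give $\Delta(\mathcal A)$ the $\ell_1$ distance and put $\|\pi-\mu\|=\sup_s|\pi(s)-\mu(s)|_1$. The uniform policy is $u$.

Write $\langle\pi,q\rangle=\sum_a\pi_aq_a$. A policy subscript denotes the same average, as in $P_\pi=\sum_a\pi_aP_a$. With $G_\pi=(I-\gamma P_\pi)^{-1}$, we have $V^\pi=G_\pi R_\pi$ and $Q^\pi_a=R_a+\gamma P_aV^\pi$. Subtracting two Bellman equations gives the performance difference identity (Kakade and Langford, 2002):

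$$V^\pi-V^\mu=G_\mu\langle\pi-\mu,Q^\pi\rangle,\qquad Q^\pi_a-Q^\mu_a=\gamma P_a(V^\pi-V^\mu).\tag{1}$$

In particular,

$$\|Q^\pi_a-Q^\mu_a\|\le \tfrac{\gamma H}{2}\|\pi-\mu\|.\tag{2}$$

For a *bonus* $b\in\mathcal B$, let $Q^*_b$ and $V^*_b$ be the optimal values for the rewards $R_a+b$.

### 3.1 Metrics, topologies, and continuity

Unless stated otherwise, a *metric* is a separable pseudo-metric with measurable balls. We write $\mathcal T_d$ for its topology and $\mathcal C\subset\mathcal B$ for its bounded continuous functions. We call $d$ compact if $(\mathcal S,d)$ is compact. The Wasserstein distance is used in its dual form: $W_d(P,P')$ is the supremum of $|\int f\,dP-\int f\,dP'|$ over 1-Lipschitz $f\in\mathcal B$.

**Definition 1.** The MDP is **continuous** for $d$ if $R_a\in\mathcal C$ and $P_a\mathcal C\subset\mathcal C$ for every $a$. It is **Lipschitz** with constants $L_R,L_P$ if every $R_a$ is $L_R$-Lipschitz and $W_d(P^a_s,P^a_t)\le L_Pd(s,t)$.

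For the discrete metric of a countable state aggregation, continuity says exactly that the aggregation is a bisimulation.

**Definition 2.** A metric is **closed** if every continuous policy has a continuous Q-function. For $L\ge1$, a metric $d\le1$ is **$L$-closed** if every 1-Lipschitz policy has $L$-Lipschitz functions $Q^\pi_a$.

**Definition 3.** A state $s$ is a **decision state** for $d$ if $Q^\pi_a(s)$ depends on $a$ for some continuous policy $\pi$. The MDP is **decisive** if at every state $s$, $Q^\pi_a(s)$ depends on $a$ for some $\pi$ that is either optimal or state-independent.

Decisiveness involves no metric and no lower bound on action gaps. It holds, for example, if every state has a suboptimal action.

### 3.2 Prior metrics

The bisimulation metric $d^\sim$ is the limit of the sequence given by $d_0=0$ and

$$d_{k+1}(s,t)=\max_a\big\{|R_a(s)-R_a(t)|+\gamma W_{d_k}(P^a_s,P^a_t)\big\}.\tag{3}$$

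Le Lan et al. (2021) introduced

$$d_{\Delta^*}(s,t)=\max_a|Q^*_a(s)-Q^*_a(t)|,\qquad d_{\Delta_\forall}(s,t)=\sup_{\pi,a}|Q^\pi_a(s)-Q^\pi_a(t)|.$$

We compare the latter with

$$d_{TV}(s,t)=\max_a\big\{|R_a(s)-R_a(t)|+\|P^a_s-P^a_t\|_{TV}\big\},$$

where $\|\lambda\|_{TV}=|\lambda|(\mathcal S)$. Neither $d_{\Delta_\forall}$ nor $d_{TV}$ is assumed separable.

## 4 Continuity relationships

Our main result shows that the counterexamples to the reverse implications do not survive perturbation. Proofs of all theorems are in the appendix.

**Theorem 1.** *For a metric $d$, consider the following properties.*

- **(M)** *The MDP is continuous.*
- **(B)** *For some $r>0$, $Q^*_b$ is continuous for all $b\in\mathcal C$ with $\|b\|\le r$.*
- **(Q)** *The metric is closed.*
- **(V)** *Every continuous policy has a continuous state-value function.*

*Property (M) implies the other three. Conversely:*

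1. *(B) implies (M), in every MDP.*
2. *(Q) implies (M) if every state is a decision state.*
3. *(V) implies (M) if every state is a decision state and $d$ is compact.*

*If (Q) or (V) fails, it fails on a dense open set of continuous policies.*

Thus, when every state is a decision state, a metric that is closed for one reward and one discount is closed for every continuous reward and every discount.

There is no such converse for $V^*$, since permuting the actions on a measurable set of states leaves every $V^*_b$ unchanged. Part 2 also needs its hypothesis. With a single action, the metric $|V(s)-V(t)|$ is closed, but need not make the reward continuous. The next theorem shows that on compact spaces, states without a decision are the only obstruction.

**Definition 4.** Let $\mu$ be a policy and $w:\mathcal S\to[0,1]$ a measurable function. Take action $a$ at $s$. At each later state $x$, stop with probability $w(x)$, and otherwise act according to $\mu$. Let $\tau\in\{1,2,\dots,\infty\}$ be the stopping time. The **skipped model** consists of

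$$R^w_a(s)=\mathbb E\sum_{k<\tau}\gamma^kR_{a_k}(s_k),\qquad K_af(s)=\mathbb E\big[\gamma^\tau f(s_\tau);\ \tau<\infty\big].$$

For $w=1$, these are $R_a$ and $\gamma P_a$.

**Theorem 2.** *In any MDP, a compact metric is closed if and only if there is a continuous $w:\mathcal S\to[0,1]$ whose skipped model, with $\mu=u$, satisfies the following for every $f\in\mathcal C$:*

1. *$R^w_a$ and $K_af$ are continuous for every $a$.*
2. *$R^w_a(s)$ and $K_af(s)$ do not depend on $a$ when $w(s)=0$.*

*If the metric is closed, one may take any continuous $w$ that is positive exactly on the decision states.*

We now turn to Lipschitz continuity. Lipschitz models are known to have Lipschitz values under a contraction condition (Rachelson and Lagoudakis, 2010; Gelada et al., 2019). We prove the converse, up to raising the metric to a power. For $0<\alpha\le1$, let $\|f\|_{(\alpha)}$ be the least $c$ such that $\|f\|\le c$ and $|f(s)-f(t)|\le c\,d(s,t)^\alpha$. Let $\sigma^\mu(s)$ be the variance of $Q^\mu_a(s)$ under $a\sim\mu(s)$.

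**Theorem 3.** *Let $d$ be $L$-closed, let $\mu$ be a $\frac12$-Lipschitz policy, and let $g\in(0,1]$. Put*

$$w=\min\{1,(2\sigma^\mu/g-1)_+\},\qquad \alpha=\frac1{12H\log(20LH/g)},\qquad\beta=\frac{\alpha}{4H\log(800H^4)}.$$

1. *In every MDP, the skipped model satisfies $\|R^w_a\|_{(\alpha)}\le800H^3$ and $\|K_af\|_{(\alpha)}\le400H^3\|f\|_{(\alpha)}$.*
2. *If $\sigma^\mu\ge g$ everywhere, the MDP is Lipschitz for $d^\beta$, with $L_R\le 3/(2H)$ and $\gamma L_P\le\sqrt\gamma$.*
3. *If $d$ is compact and every state is a decision state, the conclusion of part 2 holds for some exponent $\beta>0$.*

*Conversely, if the MDP is Lipschitz for a metric $\rho\le 1$ and $\gamma L_P<1$, then $\rho$ is $\frac{L_R+1}{1-\gamma L_P}$-closed.*

The constants in parts 1 and 2 depend neither on the state space nor on the number of actions.

## 5 Taxonomy of metrics

### 5.1 The coarsest topology

Coarser topologies allow more generalization. Theorem 1 gives the limit of this coarsening.

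**Theorem 4.** *In every MDP, $d^\sim$ has property (B), and every metric $d$ with property (B) satisfies $\mathcal T_{d^\sim}\subset\mathcal T_d$. In a decisive MDP, the same holds with (Q) in place of (B).*

Sample complexity depends on covering numbers, so we also want an inequality between the metrics themselves.

**Theorem 5.**

1. *Under the hypotheses of part 2 or part 3 of Theorem 3, and with the corresponding exponent,*
$$d^\sim\le3\,d^\beta.$$
2. *Let $d\le1$, $L\ge 1$, $\epsilon\in[0,1]$ and $\sigma^u\ge g>0$. Suppose that every 1-Lipschitz policy satisfies $|Q^\pi_a(s)-Q^\pi_a(t)|\le Ld(s,t)+\epsilon$. Then $d^\sim\le3(d+\epsilon)^\beta$, where $\beta$ is computed with $2|\mathcal A|(L+H)$ in place of $L$.*
3. *For every $\gamma$ and $L>1$, there is a two-action MDP with $\sigma^u\equiv1/(16H^2)$ and an $L$-closed metric $d$ for which an inequality $d^\sim\le Cd^\beta$ requires*
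$$\beta\le\frac{\log\frac{1+\gamma}{2\gamma}}{\log L}.$$
*If $L>1+1/\gamma$, this MDP is not Lipschitz for $d$ itself.*

For fixed $\gamma$ and $g\le1/(16H^2)$, the best exponent is therefore $\Theta(1/\log L)$ as $L\to\infty$. By part 1, an $(\epsilon/3)^{1/\beta}$-cover for $d$ is an $\epsilon$-cover for $d^\sim$. The box-counting dimension of $d$ is thus at least $\beta$ times that of $d^\sim$.

### 5.2 Value-based metrics

The metric $d_{\Delta_\forall}$ makes the Q-functions of all policies Lipschitz. It was proposed to support algorithms such as that of Pazis and Parr (2013), and the earlier taxonomy does not compare it with $d^\sim$.

**Theorem 6.** *Suppose the MDP is decisive.*

1. *All policies have continuous Q-functions for a metric $d$ if and only if $R_a\in\mathcal C$ and $P_a\mathcal B\subset\mathcal C$ for every $a$.*
2. *$\mathcal T_{d^\sim}\subset\mathcal T_{d_{\Delta_\forall}}=\mathcal T_{d_{TV}}$.*

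So $d_{\Delta_\forall}$ is topologically the more conservative of the two metrics. If transitions are deterministic, $P_a\mathbf 1_E$ takes only the values $0$ and $1$ for each measurable set $E$. On a connected space, continuity of all Q-functions then forces the next state to be independent of the current one.

### 5.3 Categorizing continuity requirements

Table 1 collects the results. In its last four rows, the rewards must also be continuous.

| Requirement | Equivalent condition on transitions | Coarsest topology |
|---|---|---|
| $Q^*$ continuous | none implied | $d_{\Delta^*}$ |
| $Q^*_b$ continuous for small continuous $b$ | weak continuity | $d^\sim$ |
| $Q^\pi$ continuous for continuous $\pi$ | weak continuity | $d^\sim$ |
| $Q^\pi$ continuous for all $\pi$ | setwise continuity | generated by the $R_a$ and $P_a\mathcal B$ |
| all $Q^\pi$ equicontinuous | total variation continuity | $d_{TV}$ |

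*Table 1: Continuity requirements in a decisive MDP. The first row is immediate from the definition of $d_{\Delta^*}$.*

## 6 Discussion

A metric can be coarser than bisimulation and still make $Q^*$ continuous, and algorithms whose analysis needs nothing more can exploit this. Our results show that the saving is fragile. Arbitrarily small continuous bonuses destroy it. When actions matter, a generic continuous policy also has a discontinuous Q-function under such a metric.

The results apply to partially observable systems by taking histories as states. If the history MDP is decisive, a countable summary of the history that represents the Q-functions of its own policies is a bisimulation of that MDP.

We have not determined the dependence of the exponent on the horizon. Up to logarithms, Theorem 5 places it between $H^{-2}$ and $H^{-1}$. A Lipschitz version of the result on bonuses is also open.

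## References

Bergh, J.; Löfström, J. 1976. *Interpolation Spaces*. Springer.

Cao, T.; Krishnamurthy, A. 2020. Provably adaptive reinforcement learning in metric spaces. arXiv:2006.10875.

Chen, J.; Jiang, N. 2019. Information-theoretic considerations in batch reinforcement learning. *ICML*.

Dadashi, R.; Ali Taïga, A.; Le Roux, N.; Schuurmans, D.; Bellemare, M. G. 2019. The value function polytope in reinforcement learning. *ICML*.

Ferns, N.; Panangaden, P.; Precup, D. 2004. Metrics for finite Markov decision processes. *UAI*.

Ferns, N.; Panangaden, P.; Precup, D. 2005. Metrics for Markov decision processes with infinite state spaces. *UAI*.

Ferns, N.; Panangaden, P.; Precup, D. 2011. Bisimulation metrics for continuous Markov decision processes. *SIAM Journal on Computing*.

Gelada, C.; Kumar, S.; Buckman, J.; Nachum, O.; Bellemare, M. G. 2019. DeepMDP: Learning continuous latent space models for representation learning. *ICML*.

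Kakade, S.; Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Le Lan, C.; Bellemare, M. G.; Castro, P. S. 2021. Metrics and continuity in reinforcement learning. *AAAI*. arXiv:2102.01514.

Lehnert, L.; Littman, M. L. 2020. Successor features combine elements of model-free and model-based reinforcement learning. *JMLR*.

Letcher, A.; Fellows, M.; Goldie, A. D.; Richens, J.; Foerster, J. N.; Richardson, O. 2026. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*.

Pazis, J.; Parr, R. 2013. PAC optimal exploration in continuous space Markov decision processes. *AAAI*.

Rachelson, E.; Lagoudakis, M. G. 2010. On the locality of action domination in sequential decision making. *ISAIM*.

Sinclair, S. R.; Banerjee, S.; Yu, C. L. 2019. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151.

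Weisz, G.; György, A.; Szepesvári, C. 2023. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*. arXiv:2310.07811.

# Appendix

## A Proofs of the section Continuity relationships

We use *analytic continuation* in the following form. If a real-analytic curve in a Banach space lies in a closed subspace on some interval, then it lies there throughout. This follows by applying the functionals that annihilate the subspace. Since inversion of operators is analytic, $G_\pi$, $V^\pi$ and $Q^\pi$ are analytic along every segment of policies, including at its endpoints.

### A.1 Local continuity

Theorem 1 rests on three lemmas. The first recovers an operator from its resolvent. Its proof adapts the continuation argument for resolvents of monotone operators, a theory that goes back to Minty (1962).

**Lemma 1.** *Let $T:\mathcal B\to\mathcal B$ be a $\gamma$-contraction, not necessarily linear, and let $r>0$. Suppose the solution of $v-Tv=b$ is in $\mathcal C$ whenever $b\in\mathcal C$ and $\|b\|\le r$. Then $Tf\in\mathcal C$ for every $f\in\mathcal C$ with $\|f-Tf\|\le r$.*

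*Proof.* Let $[\cdot]$ denote pointwise clipping to $[-r,r]$. For $\lambda\ge0$ and $y\in\mathcal B$, consider

$$v-Tv=[y-\lambda v].\tag{4}$$

Suppose $v,v'$ solve (4) for $y,y'$, and put $m=\|v-v'\|$. Clipping is nondecreasing and 1-Lipschitz. So for each $s$ there is $\kappa(s)\in[0,1]$ with

$$(1+\kappa(s)\lambda)\,|v(s)-v'(s)|\le\gamma m+\kappa(s)\|y-y'\|.$$

Choose states along which $|v-v'|\to m$ and $\kappa(s)$ converges to some $\kappa$. Then $(1-\gamma+\kappa\lambda)m\le\kappa\|y-y'\|$, and hence

$$\|v-v'\|\le\frac{\|y-y'\|}{1-\gamma+\lambda}.\tag{5}$$

Call $\lambda$ *good* if (4) has a solution $J_\lambda y\in\mathcal C$ for every $y\in\mathcal C$. By hypothesis, $0$ is good. Let $\lambda$ be good and put $c=(1-\gamma)/2$. By (5), the map $v\mapsto J_\lambda(y-cv)$ is a contraction of $\mathcal C$. Its fixed point solves (4) with $\lambda+c$ in place of $\lambda$. So there are arbitrarily large good values.

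For these values put $v_\lambda=J_\lambda(\lambda f)$. The function $f$ solves (4) with $y=\lambda f+f-Tf$, so (5) gives $\|v_\lambda-f\|\le r/\lambda$. The continuous functions $v_\lambda-Tv_\lambda=[\lambda f-\lambda v_\lambda]$ therefore converge uniformly to $f-Tf$. ∎

The second lemma describes the affine hull of a set of value functions, in the spirit of the finite-state geometry of Dadashi et al. (2019). A *gap* of $\pi$ is a function $Q^\pi_a-Q^\pi_{a'}$.

Suppose the probabilities of a policy $\mu$ are bounded away from zero. Let $f\in\mathcal B$, and let $\theta\in\mathbb R^{\mathcal A}$ have sum zero. Then $\mu+tf\theta$ is a policy for small $t$, and (1) and (2) give the uniform limit

$$\lim_{t\to0}\frac{V^{\mu+tf\theta}-V^\mu}{t}=G_\mu\big(f\langle\theta,Q^\mu\rangle\big).\tag{6}$$

**Lemma 2.** *Let $\mathcal F\subset\mathcal B$ be a uniformly closed algebra containing the constants. Let $\Pi_{\mathcal F}$ be the set of policies with coordinates in $\mathcal F$, and suppose $Q^\pi_a\in\mathcal F$ for all $\pi\in\Pi_{\mathcal F}$. Let $\mathcal I$ be the closed ideal of $\mathcal F$ generated by the gaps of these policies. Let $\mathcal V$ be the closed span of $\{V^\pi-V^u:\pi\in\Pi_{\mathcal F}\}$.*

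1. *We have $\mathcal V=G_u\mathcal I$.*
2. *If all these $Q^\pi$ are continuous for $d$, and countably many of their gaps have no common zero, then $P_aG_u\mathcal F\subset\mathcal C$.*

*Proof.* (1) The function $\langle\pi-u,Q^\pi\rangle$ lies in $\mathcal I$, so identity (1) gives $\mathcal V\subset G_u\mathcal I$.

For the reverse inclusion, fix $f\in\mathcal F$, $\nu\in\Pi_{\mathcal F}$ and two actions. Put $\mu_t=(1-t)\nu+tu$, and let $\delta_t$ be the corresponding gap of $\mu_t$. By the Weierstrass theorem, $\mathcal F$ is stable under composition with continuous functions. So for $\eta>0$ it contains

$$h=f\,\operatorname{sign}(\delta_0)(|\delta_0|-\eta)_+.$$

For small $t>0$ we have $|\delta_t|\ge\eta/2$ on $\{h\ne0\}$. Hence $h=f_t\delta_t$, where $f_t=h\delta_t/\max(\delta_t^2,\eta^2/4)\in\mathcal F$. By (6), $G_{\mu_t}h\in\mathcal V$ for all small $t>0$. Analytic continuation to $t=1$ gives $G_uh\in\mathcal V$. Letting $\eta\to0$ gives $G_u(f\delta_0)\in\mathcal V$, and the products $f\delta_0$ span a dense subspace of $\mathcal I$.

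(2) By identity (1), $P_a\mathcal V\subset\mathcal C$. Enumerate the given gaps as $\delta^{(k)}$ and put

$$h=\sum_k2^{-k}(\delta^{(k)})^2,\qquad e_j=\frac{jh}{1+jh}.\tag{7}$$

Then $e_j\in\mathcal I$ and $e_j\uparrow1$ pointwise. For $f\in\mathcal F$ with $0\le f\le1$, the function $P_aG_uf=\sup_jP_aG_u(e_jf)$ is lower semicontinuous. The same is true for $1-f$. The two functions sum to the constant $H$, so both are continuous. Linearity gives the claim. ∎

The third lemma passes from state values to action values. The gaps are not yet known to be continuous, so we cannot divide by them. We recover them from the high-frequency behaviour of a Feynman–Kac transform.

**Lemma 3.** *If $d$ is compact and every state is a decision state, then (V) implies (Q).*

*Proof.* **A family of continuous functions.** Let $\mu$ be a continuous policy bounded away from zero, let $\theta$ have sum zero, and put $\delta=\langle\theta,Q^\mu\rangle$. By (V) and (6), the operator $Xf=G_\mu(\delta f)$ preserves $\mathcal C$.

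We now allow complex-valued functions. For real $t$, the operator $I-\gamma P_\mu-it\delta$ is invertible, because $|1-it\delta|\ge1>\gamma$. Define

$$F_t=(1-\gamma)(I-\gamma P_\mu-it\delta)^{-1}1=(I-itX)^{-1}1.$$

The Neumann series shows that $F_t$ is a continuous function for small $t$. Analytic continuation extends this to all real $t$. By definition,

$$(1-it\delta)F_t=1-\gamma+\gamma P_\mu F_t.\tag{8}$$

This gives $\|F_t\|\le1$, and then $|F_t|\le|1-it\delta|^{-1}$. Thus $F_j(x)\to0$ as the integer $j\to\infty$ whenever $\delta(x)\ne0$.

**Choice of $\mu$ and $\theta$.** Fix a continuous policy $\pi$ and a sequence $s_n\to s$ along which $Q^\pi(s_n)$ converges to a vector $q$. It suffices to prove that $q=Q^\pi(s)$. By compactness, we may pass to a subsequence along which each $P^a_{s_n}$ converges weakly to a Borel probability measure $m_a$.

Compactness also gives a dense sequence $\pi_1=u,\pi_2,\dots$ of continuous policies. Fix $\eta>0$. Draw independent $\omega_k$ uniformly from $(0,\eta2^{-k})$, and an independent standard Gaussian $\theta$ on the hyperplane of vectors with sum zero. Put

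$$\mu=\frac{\pi+\sum_k\omega_k\pi_k}{1+\sum_k\omega_k}.$$

This policy is continuous, bounded away from zero, and within $2\eta$ of $\pi$.

At any state $x$, some $\pi_k$ has a nonzero gap. With the other weights fixed, the same gap of $\mu$ at $x$ is analytic in $\omega_k\in(0,\infty)$ and has a nonzero limit at infinity. It therefore has at most countably many zeros. So for each $x$, almost surely $\delta(x)\ne0$ and $F_j(x)\to0$.

The value $F_j(x)$ is jointly continuous in $(x,\mu,\theta)$, so Fubini's theorem applies. Almost surely, $F_j\to0$ almost everywhere for all the measures $m_a$ and $P^a_s$. Fix such a draw.

**Passage to the limit.** Let $\ell$ be a limit point of $\delta(s_n)$. Evaluate (8) at $s_n$ and let $n\to\infty$ along the corresponding subsequence. This gives

$$(1-ij\ell)F_j(s)=1-\gamma+\gamma\sum_a\mu_a(s)\int F_j\,dm_a.$$

By dominated convergence, the right side tends to $1-\gamma$ as $j\to\infty$. By (8) at $s$, so does $(1-ij\delta(s))F_j(s)$. Hence $(1-ij\ell)/(1-ij\delta(s))\to1$, which forces $\ell=\delta(s)$.

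So $\delta(s_n)\to\delta(s)$ almost surely. By (2), $|\langle\theta,q-Q^\pi(s)\rangle|\le2H\eta|\theta|_1$ for almost every $\theta$, and hence for every $\theta$ with sum zero. Since $\eta$ is arbitrary, $q-Q^\pi(s)$ is a constant vector. Continuity of $\pi$ and $V^\pi$ gives $\langle\pi(s),q\rangle=V^\pi(s)$, so the constant is zero. ∎

**Proof of Theorem 1.** Under (M), the Bellman operators for continuous policies and continuous bonuses preserve $\mathcal C$. Their fixed points are therefore continuous, which gives (B), (Q) and (V).

*Part 1.* Let $Tv=\max_a(R_a+\gamma P_av)$. The solution of $v-Tv=b$ is $V^*_b$, so (B) gives the hypothesis of Lemma 1. Take $h\in\mathcal C$ with $\|h\|\le r/2$, and put $f=V^*+h$ and $b=f-Tf$. Then $\|b\|\le2\|h\|\le r$, so $b\in\mathcal C$ by the lemma. Since $V^*_b=f$,

$$\gamma P_ah=(Q^*_b)_a-Q^*_a-b\in\mathcal C.$$

By scaling, $P_a\mathcal C\subset\mathcal C$. Then $R_a=Q^*_a-\gamma P_aV^*\in\mathcal C$.

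*Part 2.* The sets on which gaps of continuous policies are nonzero form an open cover. By separability it has a countable subcover. Lemma 2 with $\mathcal F=\mathcal C$ gives $P_aG_u\mathcal C\subset\mathcal C$. Hence $G_u=I+\gamma P_uG_u$ preserves $\mathcal C$. By Lemma 1 with $T=\gamma P_u$, so does $P_u$. Therefore $P_a=P_aG_u(I-\gamma P_u)$ preserves $\mathcal C$, and $R_a=Q^u_a-\gamma P_aV^u\in\mathcal C$.

*Part 3* follows from Lemma 3 and part 2.

Finally, by (1), the continuous policies with continuous $Q^\pi$ form a closed set. If this set has an interior point, analytic continuation along segments from that point shows that it contains every continuous policy. The same argument applies to $V^\pi$. ∎

### A.2 Skipped models

**Lemma 4.** *In the setting of Definition 4, put $U_af=\gamma P_aG_\mu(wf)$. Then*

$$I+U_\mu=(I-K_\mu)^{-1},\qquad K_a=U_a(I-K_\mu),\qquad Q^\mu_a=R^w_a+K_aV^\mu.\tag{9}$$

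*Proof.* Since $\tau\ge1$, we have $\|K_a\|\le\gamma$. Put $E=(I-\gamma(1-w)P_\mu)^{-1}$. Summing over the skipped steps gives

$$K_af=\gamma P_aE(wf),\qquad R^w_a=R_a+\gamma P_aE\big((1-w)R_\mu\big).$$

The function $v=G_\mu(wf)$ satisfies $v=w(f+U_\mu f)+\gamma(1-w)P_\mu v$. Hence $v=E(w(f+U_\mu f))$, and so $U_a=K_a(I+U_\mu)$. Averaging over $\mu$ gives the first identity, and the second follows. Similarly, $V^\mu=E(wV^\mu+(1-w)R_\mu)$ gives the third. ∎

**Proof of Theorem 2.** For continuous $w$, let $\mathcal E$ be the closed space of $q\in\mathcal C^{\mathcal A}$ whose coordinates agree on $\{w=0\}$. The two conditions say that $R^w\in\mathcal E$ and $(K_af)_a\in\mathcal E$ for $f\in\mathcal C$. We use the standard fact that, on a compact space, a closed ideal of $\mathcal C$ consists of all functions vanishing on its common zero set.

Suppose $d$ is closed. The decision states form an open set, so there is a continuous $w$ that is positive exactly there. Any such $w$ belongs to the ideal $\mathcal I$ of Lemma 2, taken with $\mathcal F=\mathcal C$. Thus $G_u(wf)\in\mathcal V$ for $f\in\mathcal C$.

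Every continuous policy has $Q^\pi\in\mathcal E$, so (1) shows that $v\mapsto(\gamma P_av)_a$ maps $\mathcal V$ into $\mathcal E$. Therefore $(U_af)_a\in\mathcal E$. By (9) and Lemma 1 with $T=K_u$, the operator $K_u$ preserves $\mathcal C$. The remaining identities in (9) give $(K_af)_a\in\mathcal E$ and $R^w\in\mathcal E$.

Conversely, assume the two conditions. By (9), $V^u=(I-K_u)^{-1}R^w_u\in\mathcal C$, $Q^u\in\mathcal E$, and $(U_af)_a\in\mathcal E$ for $f\in\mathcal C$. By density, $(\gamma P_aG_uh)_a\in\mathcal E$ for every continuous $h$ vanishing on $\{w=0\}$. For a continuous policy with $\|\pi-u\|<1/H$, the map

$$q\mapsto Q^u+\big(\gamma P_aG_u\langle\pi-u,q\rangle\big)_a$$

is thus a contraction of $\mathcal B^{\mathcal A}$ that preserves $\mathcal E$. Its fixed point is $Q^\pi$, by (1). So $Q^\pi$ is continuous for all continuous policies near $u$. By the last assertion of Theorem 1, $d$ is closed. ∎

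### A.3 Lipschitz continuity

The limit (6) does not preserve Lipschitz bounds. We replace it by a policy that realizes a prescribed perturbation exactly. We use $\|\cdot\|_{(\alpha)}$ also for operator norms.

**Lemma 5.** *In the setting of Theorem 3, $\|U_a\|_{(1)}\le4000L^3H/g^3$.*

*Proof.* For $p\in\Delta(\mathcal A)$ and $q\in[0,1]^{\mathcal A}$, define

$$\psi_a=p_a(q_a-\langle p,q\rangle),\qquad v=\langle\psi,q\rangle=\operatorname{Var}_p(q),\qquad\Psi=\frac{\psi}{\max(v,g/4)}.$$

Measure inputs by $|p-p'|_1+|q-q'|_\infty$ and vector outputs in $\ell_1$. Then $\psi$ is 2-Lipschitz with $|\psi|_1\le1$. So $v$ is 3-Lipschitz, and $\Psi$ is Lipschitz with constant $8/g+48/g^2\le56/g^2$. Also $\sum_a\Psi_a=0$ and $|\Psi_a|\le4p_a/g$.

Let $\eta=g^2/(200LH)$. Take $h$ with $\|h\|_{(1)}\le\eta$ that vanishes on $\{\sigma^\mu\le g/2\}$. For a 1-Lipschitz policy $\pi$, put

$$\Phi(\pi)=\mu+h\,\Psi(\mu,Q^\pi).$$

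This is a policy, since $4\eta/g\le1$. The map $s\mapsto(\mu(s),Q^\pi(s))$ is $\frac32L$-Lipschitz. So the Lipschitz constant of $\Phi(\pi)$ is at most

$$\tfrac12+\eta\,(4/g+84L/g^2)\le1.$$

By (2), $\Phi$ contracts the supremum distance by a factor of at most $28H\eta/g^2<1$. The 1-Lipschitz policies are complete for this distance, so $\Phi$ has a fixed point $\pi$ among them.

We have $\|\pi-\mu\|\le4\eta/g$, and thus $|v(\mu,Q^\pi)-\sigma^\mu|\le6H\eta/g\le g/4$. So $v(\mu,Q^\pi)\ge g/4$ wherever $h\ne0$, which gives $\langle\pi-\mu,Q^\pi\rangle=h$. By (1),

$$\|\gamma P_aG_\mu h\|_{(1)}=\|Q^\pi_a-Q^\mu_a\|_{(1)}\le2L.$$

Finally, $w$ is $(9L/g)$-Lipschitz, so $\|wf\|_{(1)}\le(10L/g)\|f\|_{(1)}$. Scaling gives $\|U_a\|_{(1)}\le 20L^2/(g\eta)$, as claimed. ∎

**Lemma 6.** *Let $Z$ be a linear operator on $\mathcal B$ with $\|Z\|\le1$, and put $N=I-(1-\gamma^2)(I-\gamma Z)^{-1}$. Then $\|N^n\|\le4Hn\gamma^n$ for $n\ge1$.*

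*Proof.* We have $N=\gamma\phi(Z)$, where $\phi(z)=(\gamma-z)/(1-\gamma z)$. On the unit circle, $|\phi|=1$ and $|\phi'|\le2H$. Write $\phi^n=\sum_kc_kz^k$. Parseval's identity gives $|c_0|\le1$ and $\sum_kk^2|c_k|^2\le(2Hn)^2$. By Cauchy–Schwarz,

$$\sum_k|c_k|\le1+2Hn\Big(\sum_{k\ge1}k^{-2}\Big)^{1/2}\le4Hn.\qquad∎$$

The next lemma is a standard interpolation inequality (Bergh and Löfström, 1976). We include a proof to fix the constant.

**Lemma 7.** *If a linear operator satisfies $\|X\|\le M_0$ and $\|X\|_{(1)}\le M_1$, with $0<M_0\le M_1$, then $\|X\|_{(\alpha)}\le3M_0^{1-\alpha}M_1^\alpha$.*

*Proof.* Let $\|f\|_{(\alpha)}\le1$ and $r\in(0,1]$. Put $f_r(s)=\inf_t\{f(t)+r^{\alpha-1}d(s,t)\}$. Then $\|f_r\|_{(1)}\le r^{\alpha-1}$. Since $x^\alpha\le r^\alpha+r^{\alpha-1}x$, we also have $\|f-f_r\|\le r^\alpha$. Hence

$$|Xf(s)-Xf(t)|\le2M_0r^\alpha+M_1r^{\alpha-1}d(s,t).$$

This holds trivially for $r>1$ as well. Take $r=M_1d(s,t)/M_0$, or let $r\to0$ if $d(s,t)=0$. The bound on $\|Xf\|$ follows from $M_0\le M_1$. ∎

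**Lemma 8.** *Let $d\le1$ and $C\ge e$. Suppose $\|R_a\|_{(\alpha)}\le C/H$ and $\|\gamma P_a\|_{(\alpha)}\le C$ for all $a$. Put $\theta=1/(4H\log C)$. Then the MDP is Lipschitz for $d^{\alpha\theta}$, with $L_R\le3/(2H)$ and $\gamma L_P\le\sqrt\gamma$.*

*Proof.* Put $\rho=d^\alpha$. After subtracting a constant, a 1-Lipschitz function for $\rho$ has $\|f\|_{(\alpha)}\le1$. So $\gamma W_\rho(P^a_s,P^a_t)\le C\rho(s,t)$.

Let $f$ be 1-Lipschitz for $\rho^\theta$, and put $f_r(s)=\inf_t\{f(t)+\theta r^{\theta-1}\rho(s,t)\}$ for $r>0$. Concavity of $x^\theta$ gives $0\le f-f_r\le(1-\theta)r^\theta$. Thus $W_{\rho^\theta}\le(1-\theta)r^\theta+\theta r^{\theta-1}W_\rho$, and minimizing over $r$ gives $W_{\rho^\theta}\le W_\rho^\theta$.

Now $\theta\le1/4$ and $C^\theta=e^{1/(4H)}\le\gamma^{-1/4}$. So we may take $\gamma L_P=\gamma^{1-\theta}C^\theta\le\sqrt\gamma$. Finally,

$$|R_a(s)-R_a(t)|\le H^{-1}\min\{1,C\rho(s,t)\}\le H^{-1}e^{1/4}\rho(s,t)^\theta.\qquad∎$$

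**Proof of Theorem 3.** *Part 1.* Put $B=20LH/g$ and

$$N=I-(1-\gamma^2)(I-K_\mu)^{-1}=\gamma^2I-(1-\gamma^2)U_\mu.$$

Averaging over $\mu$ costs a factor of at most $3/2$ in the Lipschitz norm, so Lemma 5 gives $\|N\|_{(1)}\le B^3$. Lemma 6 applies with $Z=K_\mu/\gamma$. We have $\alpha\le1/4$ and $B^{3\alpha}=e^{1/(4H)}\le\gamma^{-1/4}$. Lemma 7, with $M_0=4Hn\gamma^n$ and $M_1=4HnB^{3n}$, therefore gives

$$\|N^n\|_{(\alpha)}\le12Hn\gamma^{n/2}.$$

Since $I-K_\mu=(1-\gamma^2)\sum_{n\ge0}N^n$, we obtain

$$\|I-K_\mu\|_{(\alpha)}\le\tfrac2H(1+48H^3)\le98H^2.$$

Lemma 7 also gives $\|U_a\|_{(\alpha)}\le3HB^{3\alpha}\le4H$. By (9), $\|K_a\|_{(\alpha)}\le392H^3$. The functions $Q^\mu_a$ and $V^\mu$ are $B$-Lipschitz with values in $[0,1]$, so their $(\alpha)$-norms are at most $B^\alpha\le2$. By (9) again, $\|R^w_a\|_{(\alpha)}\le800H^3$.

*Part 2.* Here $w=1$. Apply Lemma 8 with $C=800H^4$.

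*Part 3.* Fix a small $\eta>0$. On a compact space, Lipschitz policies are dense among continuous ones. So at each state $s$, some Lipschitz policy $\nu$ has a nonzero gap. By analyticity, so does $\mu=(1-t)u+t\nu$ for all sufficiently small $t>0$. We may take this $\mu$ to be $\frac12$-Lipschitz, with $|\mu_a-u_a|\le\eta u_a$. Then $\sigma^\mu$ is continuous and positive at $s$.

By compactness, finitely many such policies $\mu_i$ satisfy $\max_i\sigma^{\mu_i}\ge g$ for some $g>0$. Let $w_i$ be their weights, so that $\sum_iw_i\ge1$. Put

$$\chi_i=\frac{w_i}{\sum_jw_j},\qquad\Lambda f=\sum_iG_{\mu_i}(\chi_if).$$

Lemma 5 and the identity $G_\mu=I+\gamma P_\mu G_\mu$ show that $P_a\Lambda$ and $\Lambda$ are bounded in $\|\cdot\|_{(1)}$.

As kernels, $(1-\eta)P_u\le P_{\mu_i}\le(1+\eta)P_u$. Since $\sum_i\chi_i=1$,

$$|\Lambda f-G_uf|\le\sum_k\gamma^k\big((1+\eta)^k-1\big)P_u^k|f|.$$

Hence $\|\Lambda-G_u\|\to0$ as $\eta\to0$, whatever the number of policies. By Lemma 6 with $Z=P_u$, for small $\eta$ some power of $N=I-(1-\gamma^2)\Lambda$ has norm below one. Fix such an $\eta$.

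Then $\|N^n\|$ decays geometrically, while $\|N^n\|_{(1)}$ grows at most geometrically. By Lemma 7, $\Lambda^{-1}=(1-\gamma^2)\sum_nN^n$ is bounded in $\|\cdot\|_{(\alpha)}$ for some $\alpha>0$. So is $P_a=(P_a\Lambda)\Lambda^{-1}$, and $R_a=Q^u_a-\gamma P_aV^u$ has finite $(\alpha)$-norm. Lemma 8 concludes.

*Converse.* Let $\pi$ be 1-Lipschitz. If $q$ is $\ell$-Lipschitz with values in $[0,1]$, then $R_a+\gamma P_a\langle\pi,q\rangle$ has values in $[0,1]$ and Lipschitz constant at most $L_R+1+\gamma L_P\ell$. Iterate from $q=0$. ∎

## B Proofs of the section Taxonomy of metrics

We first record properties of $d^\sim$ that are essentially due to Ferns et al. (2005, 2011), with a proof for our measurable setting.

**Lemma 9.** *The limit $d^\sim$ is a totally bounded metric, is at most $1$, and is the least fixed point of (3). The MDP is continuous for $d^\sim$. If the MDP is continuous for $d$, then $\mathcal T_{d^\sim}\subset\mathcal T_d$.*

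*Proof.* Suppose $d_k$ is totally bounded with measurable balls. Its 1-Lipschitz functions $f$ vanishing at a fixed state form a totally bounded subset of $\mathcal B$. So do the functions $h=R_a+\gamma P_af$, and $d_{k+1}(s,t)=\sup_h|h(s)-h(t)|$. This supremum is a uniform limit of finite maxima. Hence $d_{k+1}$ is totally bounded with measurable balls. It is also $d$-continuous if $d_k$ and the MDP are.

If $\rho\le\rho'+\epsilon$ and $f$ is 1-Lipschitz for $\rho$, then $\inf_t\{f(t)+\rho'(\cdot,t)\}$ lies between $f-\epsilon$ and $f$. Thus $W_\rho\le W_{\rho'}+\epsilon$. So (3) is a monotone $\gamma$-contraction, and $0\le d_{k+1}-d_k\le(1-\gamma)\gamma^k$. The sequence converges uniformly to the least fixed point, which inherits the properties above.

By the fixed point equation, $R_a$ is Lipschitz for $d^\sim$, and so is $P_af$ for Lipschitz $f$. A bounded continuous $f$ is both an increasing and a decreasing limit of bounded Lipschitz functions. So $P_af$ is both lower and upper semicontinuous. ∎

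**Proof of Theorem 4.** By Lemma 9 and Theorem 1, it only remains to show that, for a closed metric in a decisive MDP, every state is a decision state. State-independent policies are continuous. It therefore suffices to approximate $Q^*$ uniformly by Q-functions of continuous policies.

Put $\pi_1=u$ and $\pi_{k+1}=\operatorname{softmax}(kQ^{\pi_k})$. These policies are continuous because the metric is closed. Let $T$ be the Bellman optimality operator and $\epsilon_k=\log|\mathcal A|/k$. Then $\langle\pi_{k+1},Q^{\pi_k}\rangle\ge TV^{\pi_k}-\epsilon_k$. Since $TV^{\pi_k}\ge V^{\pi_k}$, identity (1) gives $V^{\pi_{k+1}}\ge TV^{\pi_k}-H\epsilon_k$. Thus

$$\|V^*-V^{\pi_{k+1}}\|\le\gamma\|V^*-V^{\pi_k}\|+H\epsilon_k,$$

and $Q^{\pi_k}\to Q^*$ uniformly. ∎

**Proof of Theorem 5.** *Part 1.* If $d_k\le3d^\beta$, then (3) gives

$$d_{k+1}\le\big(\tfrac32(1-\gamma)+3\sqrt\gamma\big)d^\beta\le3d^\beta.$$

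The claim follows by induction.

*Part 2.* Put $m=|\mathcal A|$ and $d'(s,t)=(d(s,t)+\epsilon\mathbf 1_{s\ne t})/(2m)$. Given a policy $\pi$ that is 1-Lipschitz for $d'$, define

$$p_a(s)=\inf_t\Big\{\pi_a(t)+\frac{d(s,t)}{2m}\Big\},\qquad\tilde\pi_a=p_a+\frac{1-\sum_{a'}p_{a'}}m.$$

Then $0\le p_a\le\pi_a\le p_a+\epsilon/(2m)$. So $\tilde\pi$ is a policy, is 1-Lipschitz for $d$, and satisfies $\|\pi-\tilde\pi\|\le\epsilon$. By (2), $|Q^\pi_a(s)-Q^\pi_a(t)|\le Ld(s,t)+H\epsilon$. Hence $d'$ is $2m(L+H)$-closed.

The pseudo-metric $d'$ need not be separable. However, the proofs of part 1 and of Theorem 3(2) use our conventions on metrics only for the measurability of $f_r$ in Lemmas 7 and 8. For $d'$, each $f_r$ is the minimum of $f$ and a $d$-continuous function, so it is measurable. Taking $\mu=u$, we obtain $d^\sim\le3(d')^\beta\le3(d+\epsilon)^\beta$.

*Part 3.* The states are the pairs $(k,x)$ with $k\ge0$ and $x=\pm1$, together with an absorbing state. Put $d((k,1),(k,-1))=L^{-k}$, and let all other distinct states be at distance $1$.

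Let $c=\gamma/(1+\gamma)$, so that $\sum_{j\ge1}c^j=\gamma$. Under either action, $(k,x)$ moves to $(k-j,(-1)^{j-1}x)$ with probability $c^j/\gamma$, for $1\le j\le k$. The remaining probability goes to the absorbing state. Write $P$ for this kernel and $G=(I-\gamma P)^{-1}$. The rewards are

$$R_a(s)=\frac{\mathbf 1_{s=(0,1)}+\mathbf 1_{a=1}}{2H}.$$

The two action values always differ by $1/(2H)$, so $\sigma^u=1/(16H^2)$.

For $f\in\mathcal B$, put $\hat f_k=f(k,1)-f(k,-1)$, and form the power series $\sum_k\hat f_kz^k$. On these series, $\gamma P$ acts as multiplication by $cz/(1+cz)$. Hence $G$ acts as $1+cz$, and $\gamma PG$ acts as $cz$. For a 1-Lipschitz policy and $k\ge1$, this gives

$$\big|(\widehat{Q^\pi_a})_k\big|=c\,\big|(\widehat{R_\pi})_{k-1}\big|\le L\cdot L^{-k}.$$

All remaining pairs are at distance one, so $d$ is $L$-closed.

By (3), if $f$ is 1-Lipschitz for $d^\sim$, then so is $R_a-\gamma Pf$. So $f=\sum_{j=0}^k(-\gamma P)^jR_a$ is 1-Lipschitz for $d^\sim$. The coefficient of $z^k$ in $(-cz/(1+cz))^j$ is $(-c)^k\binom{k-1}{j-1}$. For $k\ge1$ we obtain

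$$d^\sim\big((k,1),(k,-1)\big)\ge|\hat f_k|=\frac{(2c)^k}{4H}.$$

Thus $d^\sim\le Cd^\beta$ requires $2c\le L^{-\beta}$, which is the stated bound. Finally, $R_a$ is Lipschitz for $d$, while $|(\widehat{\gamma PR_a})_k|=c^k/(2H)$. So $PR_a$ is not Lipschitz when $L>1/c$. ∎

**Proof of Theorem 6.** By decisiveness and (2), the gaps of an optimal policy and of the state-independent policies with rational probabilities have no common zero. Define $e_j$ from these gaps as in (7).

*Part 1.* If all Q-functions are continuous, Lemma 2 with $\mathcal F=\mathcal B$ gives $P_aG_u\mathcal B\subset\mathcal C$. Since $G_u$ is a bijection of $\mathcal B$, we get $P_a\mathcal B\subset\mathcal C$. The identity $Q^\pi_a=R_a+\gamma P_aV^\pi$ then gives continuity of $R_a$. It also gives the converse.

*Part 2.* The definitions give $d^\sim\le d_{TV}$ and $d_{\Delta_\forall}\le d_{TV}$. It remains to show that $d_{\Delta_\forall}(s_n,s)\to0$ implies $d_{TV}(s_n,s)\to0$.

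Fix $a$. Put $\lambda_n=P^a_{s_n}-P^a_s$, and define a signed measure by $\xi_n(f)=\lambda_n(G_uf)$. Let $f_n$ be the indicator of the negative set in a Hahn decomposition of $\xi_n$.

Consider the MDP on $\mathcal S\times\mathbb N$ made of disjoint copies of the original one. The bounded measurable functions $F$ with $\lambda_n(F(\cdot,n))\to0$ form a closed subspace. For any policy $\pi$ of the larger MDP, (1) gives

$$\gamma\,\big|\lambda_n\big((V^\pi-V^u)(\cdot,n)\big)\big|\le2d_{\Delta_\forall}(s_n,s)\to0.$$

So this subspace contains the space $\mathcal V$ of Lemma 2, taken with all bounded measurable functions. The function $(x,n)\mapsto e_j(x)f_n(x)$ lies in the corresponding ideal. Lemma 2 therefore gives $\xi_n(e_jf_n)\to0$ for each $j$.

Since $\xi_n(1)=0$,

$$\tfrac12\|\xi_n\|_{TV}=-\xi_n(f_n)\le-\xi_n(e_jf_n)+P_aG_u(1-e_j)(s).$$

Letting $n\to\infty$ and then $j\to\infty$ gives $\|\xi_n\|_{TV}\to0$. As $\lambda_n(f)=\xi_n(f-\gamma P_uf)$, we get $\|\lambda_n\|_{TV}\le2\|\xi_n\|_{TV}\to0$. Finally, $R_a=Q^u_a-\gamma P_aV^u$ gives $R_a(s_n)\to R_a(s)$. ∎
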